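\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\rr}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\I}{\mathcal I}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\lbar}{\overline}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Distributed Mean-Variance Control of Fast-Switching Platoons over Gaussian Channels: The Limit Frontier and the Communication Complexity of Near Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much communication is needed for mean-variance control of a time-homogeneous, two-time-scale switching diffusion when each node sees only its own part of the fast mode. The nodes broadcast over separate white Gaussian channels, heard by all, of total capacity $R/\e$, where $\e$ is the fast time scale. They pool their information at intervals that are short but much longer than $\e$. For arbitrary irreducible fast generators, the efficient frontier converges as $\e\to0$ to that of an aggregated system in which communication enters through one loss-rate function per cluster. For independent local modes, we characterize this function at every rate by a linear program over laws of beliefs. For interacting modes that change one node at a time along fixed local transition graphs, coming within $\Delta$ of the centralized limit frontier takes $R=(C_*+o(1))\log(1/\Delta)$ as $\Delta\to0$, for all but one target mean. The constant $C_*$ is computed from finite covering programs. When the optimal gain is a Boolean function of independently flipping links, it is the average fractional block sensitivity. It can be exponentially larger than the constant for a single observer.

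\medskip
\noindent{\bf Key Words.} platoon control, mean-variance control, two-time-scale model, distributed control, communication complexity, zero-delay coding.
\end{abstract}

\section{Introduction}

The vehicles of a platoon share road space, bandwidth, and fuel under conditions that change at random. Yang, Yin, Wang, and Zhang \cite{YYWZ1,YYWZ2} treated the allocation of these resources as a regime-switching mean-variance problem of the type solved in \cite{ZY}. Since the number of regimes is large, they used the two-time-scale method \cite{YZ} to merge each cluster of rapidly communicating regimes into one state. The resulting small system of equations yields a nearly optimal control.

Aggregation reduces the computation, but it does not reduce the information that the control uses. The nearly optimal gain still depends on the current fast regime of the whole network, while a vehicle observes only its own links. At the end of \cite{YYWZ2}, the authors ask for a treatment of distributed controls that includes a measure of communication complexity. In this paper we take the Shannon capacity of the broadcast channels as that measure, and obtain three results.

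\begin{enumerate}
\item {\it The limit frontier} (Theorem \ref{limit}). Let the total capacity be $R/\e$, and let the nodes pool their information every $\tau$ time units, where $\e\ll\tau\ll1$. For any irreducible fast generators, the optimal variance converges to an explicit quadratic function $V_R(z)$ of the target mean $z$. It comes from the aggregated equations, with the averaged squared price of risk $\lbar\rho_k$ of cluster $k$ lowered by a loss-rate function $\delta_k(R)$.

\item {\it The loss at every rate} (Theorem \ref{formula}). If the local modes are independent within a cluster, then $\delta_k(R)$ is the value of a linear program over laws of the public belief. The rate appears in it as the mean entropy production of the belief. In Example \ref{water}, a system with $2^N$ regimes reduces to a separable problem in $N$ variables.

\item {\it The communication complexity of near optimality} (Theorems \ref{rate} and \ref{main}). Let the modes change one node at a time along fixed local graphs, at rates that may depend on all the nodes. For a fixed network and all but one $z$, the least $R$ with $V_R(z)-V_\infty(z)\le\Delta$ is
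\[
(C_*+o(1))\log(1/\Delta)\quad\hbox{as }\Delta\to0 .
\]
Here $C_*$ is the stationary mean of the value of a fractional covering program, maximized over the reachable clusters.
\end{enumerate}

The covering program has a simple origin. A node that reports a change with delay $D^{\omega}$ spends about $\omega\log(1/D)$ nats on its timing. Changes at several nodes are unreported at the same moment with probability about $D^{\sum\omega}$. To keep the error below $D$, the exponents must add up to at least one on every combination of changes that would mislead a controller. We show that no interactive signaling does better to first order. For comparison, sending a mode uncoded to a Wonham filter leaves an error of order $R^{-1}\log R$ \cite{KZ}, while the optimal error is exponentially small in $R$.

Communication complexity for distributed control was introduced by Wong \cite{Wong}. With one encoder, rate-cost trade-offs are well developed for linear systems \cite{TSM,KH}, and a single-letter information formula was recently found for static plants \cite{ACK}. For several encoders, \cite{NT} gives structural results on real-time codes, and \cite{KH2} solves a causal Gauss--Markov problem by coding over long blocks at each time. Worst-case message counts for distributed monitoring are studied in \cite{WZ}. These works do not give the optimal zero-delay trade-off for interactive nodes that observe finite Markov chains. To our knowledge, the three results above are new.

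Several of our tools are borrowed. Separately convex envelopes describe interactive communication about static data in \cite{AH,MI}, and controlled beliefs about a continuous-time chain appear in \cite{CRRV}. The auxiliary Lemma \ref{sim} adapts Turin's feedback signaling \cite{Turin} and the diffusion of posteriors in \cite{MS}; see \cite{KPV} for related energy bounds. For Boolean functions, the covering program is the fractional certificate complexity of query complexity theory \cite{Aar,Tal}.

Section \ref{sec:form} sets up the model. Section \ref{sec:fast} studies communication within one cluster, and Section \ref{sec:conv} derives the limit system. Section \ref{sec:near} finds the cost of near optimality and works out examples. Section \ref{sec:fur} lists some questions that remain.

\section{Problem Formulation}\label{sec:form}

There are $N$ nodes. Node $i$ has a local mode in a finite set $S_i$. Put $S=S_1\times\cdots\times S_N$, and write $(b,s_{-i})$ for $s\in S$ with its $i$th coordinate replaced by $b$. The regime $\al^\e=(\lbar\al^\e,\xi^\e)$ is a Markov chain on $\mathcal M=\{1,\dots,l\}\times S$ with generator
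\[
Q^\e=\wdt Q/\e+\wdh Q,\qquad \wdt Q={\rm diag}(\wdt Q^1,\dots,\wdt Q^l).
\]
Each $\wdt Q^k$ is an irreducible generator on $S$ with stationary law $\mu^k$, and $\wdh Q$ is any generator on $\mathcal M$. As in \cite{YYWZ2}, the scalar total flow satisfies
\begin{equation}\label{flow}
dx^\e=[r(\al^\e)x^\e+B(\al^\e)u]\,dt+u'\sigma(\al^\e)\,dw ,
\end{equation}
where $w$ is a standard Brownian motion independent of $\al^\e$, a prime denotes transposition, and $a=\sigma\sigma'$ is positive definite in every regime. The initial data are deterministic, with $x^\e(0)=x_0$ and $\lbar\al^\e(0)=k_0$. For feasibility we assume throughout that $B(k_0,\cdot)\not\equiv0$.

Node $i$ observes $\xi^\e_i$ and chooses the block $u_i\in\rr^{d_i}$ of $u$. Pure sensors ($d_i=0$) and pure actuators ($|S_i|=1$) are allowed. Node $i$ also sends a real signal $c_i$ over its own channel
\begin{equation}\label{channel}
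dY_i=c_i\,dt+d\wdt w_i ,
\end{equation}
where $\wdt w$ is a standard $N$-dimensional Brownian motion independent of $(\al^\e,w)$. Every node hears the same output $Y=(Y_1,\dots,Y_N)$. We call $\frac12E\int|c|^2dt$ the \emph{energy}. In this normalization, the energy allowed per unit time equals the total Shannon capacity in nats \cite{KZZ}.

If the nodes watched $x^\e$ continuously, they could signal through its quadratic variation without using the channels. We therefore let them see the flow at discrete times, and at those times we let them share everything. Let $\tau=\tau_\e$ satisfy $T/\tau\in\mathbb N$, $\tau\to0$, and $\tau/\e\to\infty$. Put $t_n=n\tau$ and call $[t_n,t_{n+1})$ a \emph{frame}. Denote by $E_n$ the expectation given the history of $(\al^\e,w,Y)$ up to $t_n$.

In a \emph{strategy of rate $R$}, the values $c_i(t)$ and $u_i(t)$ in the $n$th frame are nonanticipative functionals of that history and of the paths of $\xi_i^\e$ and $Y$. We require that $E\int_0^T|u|^2dt<\infty$, that $c$ be bounded by some constant depending on the strategy, and that
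\begin{equation}\label{budget}
\frac12E_n\int_{t_n}^{t_{n+1}}|c(t)|^2dt\le \frac{R\tau}{\e}\quad\hbox{for every }n .
\end{equation}
Equation \eqref{channel} is solved weakly: we start with a Brownian motion $Y$ independent of $(\al^\e,w)$ and apply the Girsanov density $\prod_i\exp(\int c_i\,dY_i-\frac12\int c_i^2dt)$. The objective is to minimize the variance of $x^\e(T)$ for a given target mean $z$.

Some of the results use one of the following conditions on $\wdt Q^k$.
\begin{itemize}
\item[(A1)] Each transition changes one coordinate. If $q_i(s,b)$ denotes the rate from $s$ to $(b,s_{-i})$, then whether $q_i(s,b)$ is positive depends only on $(i,s_i,b)$.
\item[(A2)] Condition (A1) holds, and $q_i(s,b)$ itself depends only on $(i,s_i,b)$.
\end{itemize}
Thus (A1) allows interaction, and (A2) says that the local modes move independently. If one node observes the whole mode and the others are pure actuators, both conditions hold for every irreducible generator. Logarithms are natural, and $K$ stands for a finite constant that may change from line to line.

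\section{Achievable Rates within a Cluster}\label{sec:fast}

In this section we fix a cluster, drop its index, and measure time in units of $\e$. Thus $\xi$ is a chain on $S$ with irreducible generator $\wdt Q=(q(s,y))$ and stationary law $\mu$. Define
\[
\gamma^*(s)=a(s)^{-1}B(s)',\quad \rho(s)=B(s)\gamma^*(s),\quad
\ell(s,g)=(g-\gamma^*(s))'a(s)(g-\gamma^*(s)).
\]
A \emph{scheme} of length $L$ consists of bounded signals $c_i$ and bounded gains $\gamma_i\in\rr^{d_i}$ on $[0,L]$ that are nonanticipative functionals of $(\xi_i,Y)$. Its \emph{loss} is $E\int_0^L\ell(\xi(t),\gamma(t))\,dt$. By truncation, lower bounds on the loss extend to unbounded gains.

Let $\A$ be the closure of the set of $(R,D)$ for which some scheme of some length $L$, with $\xi(0)\sim\mu$, has energy at most $RL$ and loss at most $DL$. Schemes can be run one after another, so $\A$ is convex. The \emph{loss-rate function} is
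\[
\delta(R)=\min\{D:(R,D)\in\A\},\qquad R\ge0 .
\]
It is finite, convex, nonincreasing, and lower semicontinuous, hence continuous. The zero gain shows that $\delta(0)\le\lbar\rho:=\sum_s\mu(s)\rho(s)$.

It is easier to design digital protocols. A \emph{protocol} of length $L$ is a finite binary tree. Each internal vertex $v$ carries a time $t_v<L$, nondecreasing along branches, a speaker $i$, and a finite-valued function $\Xi_v$ of the path of $\xi_i$ up to $t_v$. At $v$ the speaker publishes a bit $M_v$, drawn with a probability depending only on $(v,\Xi_v)$, and this bit selects the next vertex. Each gain is a bounded function of time, the node's own past, and the published bits. The \emph{information cost} is $\sum_v\PP(v)I(\Xi_v;M_v\mid v)$, where $I$ is mutual information and $\PP(v)$ is the probability of reaching $v$. It is at most the entropy of the transcript.

\begin{lem}\label{sim}
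For every protocol there are schemes, indexed by $\kappa$, in which all nodes decode a common transcript with delays $O(1/\kappa)$. As $\kappa\to\infty$, the joint law of $\xi$ and the transcript converges in total variation to that of the protocol, the loss converges to that of the protocol, and the upper limit of the energy is at most the information cost.
\end{lem}

\para{Proof.} At a vertex of probability zero, or one whose bit is almost surely constant, nothing is sent and a fixed bit (in the second case, that constant) is decoded. Consider any other vertex $v$. Given that $v$ is reached, let $p_0=\PP(M_v=1)$, let $\lambda$ be the law of $\Xi_v$, and let $\lambda_0,\lambda_1$ be its laws given $M_v=0,1$. Put $\lambda_p=(1-p)\lambda_0+p\lambda_1$, so that $\lambda_{p_0}=\lambda$. For a time $1/\kappa$, all nodes solve
\[
dp=\kappa p(1-p)\,dY_i,\qquad p(0)=p_0 .
\]
The speaker, holding $\Xi_v=j$, sends
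\[
c_i=\kappa p(1-p)\,\frac{\lambda_1(j)-\lambda_0(j)}{\lambda_p(j)},
\]
or sends $0$ if $\lambda(j)=0$. Note that $|c_i|\le\kappa$. The decoded bit is $1$ if $p(1/\kappa)>1/2$, and $0$ otherwise.

Since $d\lambda_p(j)=c_i\lambda_p(j)\,dY_i$, the Girsanov density given $\Xi_v=j$ is $\lambda_{p(t)}(j)/\lambda(j)$. Hence, if $\Xi_v\sim\lambda$, then $Y_i$ is a Brownian motion and $\lambda_{p(t)}$ is the posterior. The energy is the expected logarithm of the density. With $\KL$ denoting relative entropy, convexity and $Ep(t)=p_0$ show that it equals
\[
E\,\KL(\lambda_{p(1/\kappa)}\|\lambda)\le(1-p_0)\KL(\lambda_0\|\lambda)+p_0\KL(\lambda_1\|\lambda)=I(\Xi_v;M_v\mid v).
\]
In particular, the energy given $\Xi_v=j$ is bounded uniformly in $\kappa$.

By Brownian scaling, $p(1/\kappa)$ has the law at time $\kappa$ of the bounded martingale $dp=p(1-p)dY_i$, whose limit lies in $\{0,1\}$. So for $\lambda(j)>0$, the probability of decoding $1$ given $\Xi_v=j$ tends to $p_0\lambda_1(j)/\lambda(j)$. This is the probability prescribed by the protocol.

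Send each bit at its scheduled time, or as soon as the preceding one has finished, and use zero gains while a bit is in transit. Induction down the finite tree gives convergence in total variation. The assertions on loss and energy follow because the gains and the conditional energies are bounded. \qed

\medskip
A \emph{roll call} is a round in which every node publishes its current mode. Its entropy is at most $\log|S|$. A roll call every $h$ time units gives loss at most $Kh$ per unit time, so $\delta(R)\to0$ as $R\to\infty$. By convexity,
\begin{equation}\label{strict}
\delta(R)<\lbar\rho\quad\hbox{for all }R>0\hbox{ whenever }\lbar\rho>0 .
\end{equation}
The next lemma shows that knowing the initial mode does not help in the long run.

\begin{lem}\label{start}
For $R\ge0$ and $\eta>0$ there is an $L_0$ with the following property. Every scheme of length $L\ge L_0$ that has energy at most $RL$ when started from a fixed state $s$ has loss at least $(\delta(R)-\eta)L$ from that state.
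\end{lem}

\para{Proof.} Let the loss be $DL$ and fix an integer $n$. Start from $\mu$ and hold roll calls at times $0,\dots,n-1$, using Lemma \ref{sim}. As soon as one of them is decoded as $s$, stop the roll calls and run the given scheme. Use zero gains at all other times in $[0,L+n]$. The probability that the given scheme is started from a wrong state tends to zero as $\kappa\to\infty$, and its signals and gains are bounded. Therefore
\[
\delta\big(R+n\log|S|/L\big)\le D+Kn/L+K\,\PP\big(\xi(j)\ne s,\ j=0,\dots,n-1\big),
\]
with $K=\max\rho$. The last probability tends to zero as $n\to\infty$. Choose $n$, and then $L_0$ by the continuity of $\delta$. \qed

\medskip
For a law $\pi$ on $S$, write $\KL(\pi)=\KL(\pi\|\mu)$ and $\Phi_t\pi=\pi e^{t\wdt Q}$. The \emph{entropy production} is
\begin{equation}\label{EP}
\I(\pi)=\sum_{s\ne y}\pi(s)q(s,y)\log\frac{\pi(s)\mu(y)}{\mu(s)\pi(y)}\in[0,\infty].
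\end{equation}
It is convex and lower semicontinuous, and $\KL(\pi)-\KL(\Phi_h\pi)=\int_0^h\I(\Phi_t\pi)\,dt$.

Let $\Pi$ be the set of product laws $\pi=\pi_1\otimes\cdots\otimes\pi_N$. Under (A2), $\Phi_t$ maps $\Pi$ into itself. A function on $\Pi$ is \emph{separately convex} if it is convex in each $\pi_i$ when the other factors are fixed. Let $\Y_t$ be the $\sigma$-algebra generated by $Y$ up to time $t$, and let $\pi_t=\PP(\xi(t)\in\cdot\mid\Y_t)$ be the public belief.

\begin{lem}\label{filter}
The following assertions hold for every scheme of length $L$.
\begin{itemize}
\item[\rm(a)] For any initial law, $E\int_0^L\I(\pi_t)\,dt\le\frac12E\int_0^L|c|^2dt+\max\KL$.
\item[\rm(b)] Suppose that {\rm(A2)} holds and the initial law is in $\Pi$. Then the paths of $\xi_1,\dots,\xi_N$ are independent given $\Y_t$. Moreover, $E\phi(\Phi_h\pi_t)\le E\phi(\pi_{t+h})$ for every continuous separately convex $\phi$ and $0\le t\le t+h\le L$.
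\end{itemize}
\end{lem}

\para{Proof.} The filtering equation \cite{FKK} reads
\[
d\pi_t=\pi_t\wdt Q\,dt+\sum_i\beta_i\,d\wdh w_i,\qquad
\beta_i(s)={\rm Cov}\big(c_i(t),1_{\{\xi(t)=s\}}\mid\Y_t\big),
\]
where the innovation $\wdh w$ is a standard Brownian motion. By Jensen's inequality, $\sum_s\beta_i(s)^2/\pi_t(s)\le E[c_i(t)^2\mid\Y_t]$. Apply It\^o's formula to $\KL(\pi^\eta_t)$, where $\pi_t^\eta=(1-\eta)\pi_t+\eta\mu$. The first-order drift is $-\I(\pi^\eta_t)$, and the second-order drift is at most $\frac12E[|c|^2\mid\Y_t]$. Fatou's lemma as $\eta\to0$ gives (a).

In (b), the local paths and $Y$ are independent before the change of measure, and the $i$th factor of the Girsanov density depends only on $(\xi_i,Y)$. Bayes' formula gives the conditional independence. Consequently, the $i$th marginal of $\pi_t$ is driven by $\wdh w_i$ alone. The marginals of $\Phi_{t+h-t'}\pi_{t'}$, $t\le t'\le t+h$, are thus continuous martingales with zero cross variations. For smooth separately convex $\phi$, It\^o's formula gives the inequality. A general $\phi$ is a uniform limit of such functions: contract each simplex slightly toward its center and mollify. \qed

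\medskip
For $\pi\in\Pi$, the best loss without further communication is the value of a static team problem \cite{Rad},
\[
\lbar\ell(\pi)=\min_{g_i:S_i\to\rr^{d_i}}\ \sum_s\pi(s)\,\ell\big(s,(g_1(s_1),\dots,g_N(s_N))\big).
\]
Comparison with $g=0$ shows that a minimizer satisfies $E_\pi|g|^2\le K$. If $\pi_i(b)>0$, the first-order condition is
\[
E_\pi[a_{ii}\mid s_i=b]\,g_i(b)=E_\pi\Big[B_i'-\sum_{j\ne i}a_{ij}g_j(s_j)\Bigm| s_i=b\Big].
\]
By independence, this gives $|g_i(b)|\le K$. The minimum may thus be taken over a fixed compact set, and $\lbar\ell$ is continuous.

Call a probability measure $\nu$ on $\Pi$ \emph{sustainable} if
\begin{equation}\label{sust}
\int\phi\circ\Phi_h\,d\nu\le\int\phi\,d\nu
\quad\hbox{for all $h\ge0$ and all continuous separately convex $\phi$.}
\end{equation}

\begin{thm}\label{formula}
Under {\rm(A2)}, for every $R\ge0$,
\begin{equation}\label{LP}
\delta(R)=\min\Big\{\int\lbar\ell\,d\nu:\ \nu\hbox{ is sustainable and }\int\I\,d\nu\le R\Big\}.
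\end{equation}
\end{thm}

\para{Proof.} We first extract a sustainable law from a scheme, and then build protocols from a sustainable law.

Step (i): Lower bound. Take a scheme with energy at most $R$ and loss at most $D$ per unit time, and repeat it indefinitely. By Lemma \ref{filter}(b), $E[\gamma_i(t)\mid\Y_t,\xi(t)]$ depends on $\xi(t)$ only through $\xi_i(t)$. Jensen's inequality yields $E\ell(\xi(t),\gamma(t))\ge E\lbar\ell(\pi_t)$.

Let $\nu_L$ be the average of the laws of $\pi_t$ over $[0,L]$. By Lemma \ref{filter}(b), it satisfies \eqref{sust} up to an error $2h\max|\phi|/L$. Any weak limit point $\nu$ as $L\to\infty$ is therefore sustainable. It satisfies $\int\lbar\ell\,d\nu\le D$, and $\int\I\,d\nu\le R$ by Lemma \ref{filter}(a) and lower semicontinuity. Since the sustainable laws form a compact set, such a $\nu$ exists for every $(R,D)\in\A$.

Step (ii): Conversations. A \emph{conversation} is a protocol held at one instant, in which each $\Xi_v$ is the speaker's current mode. From a prior $\pi\in\Pi$, its transcript $M$ produces a posterior $\pi^M\in\Pi$, at information cost $E\,\KL(\pi^M)-\KL(\pi)$. For continuous $f$ on $\Pi$, let $\mathcal Tf(\pi)$ be the infimum of $Ef(\pi^M)$ over all conversations. The empty conversation gives $\mathcal Tf\le f$.

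The function $\mathcal Tf$ is separately convex. Indeed, if $\pi_i=p\pi_i^1+(1-p)\pi_i^0$, node $i$ in mode $b$ can first publish $1$ with probability $p\pi_i^1(b)/\pi_i(b)$. The nodes then continue nearly optimally from the posterior.

It is also continuous. Fix a conversation and two priors $\pi,\wdt\pi$. The two joint laws of mode and transcript are at $\ell^1$-distance $\|\pi-\wdt\pi\|_1$. So the laws of $M$ are within that distance, and $E_\pi\|\pi^M-\wdt\pi^M\|_1\le2\|\pi-\wdt\pi\|_1$. The maps $\pi\mapsto Ef(\pi^M)$ are therefore equicontinuous.

Step (iii): Upper bound. Let $\nu$ be feasible in \eqref{LP}. Fix $\theta\ge0$ and $h>0$, and put
\[
f=h\lbar\ell+\theta(\KL-\KL\circ\Phi_h),\qquad
\psi_0=0,\qquad \psi_{n+1}=\mathcal T(f+\psi_n\circ\Phi_h).
\]
Since $\I$ is an increasing limit of continuous convex functions, \eqref{sust} holds for $\phi=\I$. Hence $\int f\,d\nu\le h(\int\lbar\ell\,d\nu+\theta R)$. By Step (ii) and \eqref{sust}, $\int\psi_{n+1}d\nu\le\int f\,d\nu+\int\psi_n\,d\nu$. Because $\Phi_t\pi\to\mu$ as $t\to\infty$, another use of \eqref{sust} gives
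\[
\psi_n(\mu)\le\int\psi_n\,d\nu\le nh\Big(\int\lbar\ell\,d\nu+\theta R\Big).
\]

Now hold conversations at times $jh$, $0\le j<n$, and let $\pi^{(j)}$ be the posterior after the one at time $jh$. Its prior is $\Phi_h\pi^{(j-1)}$, where $\pi^{(-1)}=\mu$. Choosing it nearly optimal in the definition of $\psi_{n-j}$, we get a protocol with $\sum_jEf(\pi^{(j)})\le\psi_n(\mu)+1$. Its information cost is
\[
\sum_jE[\KL(\pi^{(j)})-\KL(\Phi_h\pi^{(j-1)})]
\le\sum_jE[\KL(\pi^{(j)})-\KL(\Phi_h\pi^{(j)})]+\max\KL .
\]
On $[jh,(j+1)h)$ use $\gamma_i=g_i(\xi_i(t))$, where $g$ is a bounded minimizer for $\lbar\ell(\pi^{(j)})$. The loss there is at most $hE\lbar\ell(\pi^{(j)})+Kh^2$. Apply Lemma \ref{sim}, and let $n\to\infty$ and then $h\to0$. We obtain
\[
\inf_{R'\ge0}\,[\delta(R')+\theta R']\le\int\lbar\ell\,d\nu+\theta R\quad\hbox{for all }\theta\ge0 .
\]
As $\delta$ is convex, continuous, and nonincreasing, convex duality gives $\delta(R)\le\int\lbar\ell\,d\nu$. \qed

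\section{Convergence Results}\label{sec:conv}

We restore the cluster index. Neither (A1) nor (A2) is assumed in this section. Define the aggregated generator $\lbar Q=(\lbar q_{kj})$ and the averaged coefficients by
\[
\lbar q_{kj}=\sum_{s,y}\mu^k(s)\,\wdh q_{(k,s),(j,y)},\quad
\lbar r_k=\sum_s\mu^k(s)r(k,s),\quad
\rho_k(R)=\lbar\rho_k-\delta_k(R),
\]
with $\delta_k(\infty)=0$. Let $P(t,k)$, $G(t,k)$, and $F(t,k)$ solve
\begin{equation}\label{ode}
\begin{aligned}
\dot P&=(\rho_k(R)-2\lbar r_k)P-\lbar QP,\\
\dot G&=(\rho_k(R)-\lbar r_k)G-\lbar QG,\\
\dot F&=\rho_k(R)G^2/P-\lbar QF,
\end{aligned}
\end{equation}
with $P=G=F=1$ at time $T$. The Feynman--Kac formula shows that $P,G>0$. Together with \eqref{strict}, it also shows that $F(0,k_0)<1$ for $R>0$. Put $H=G/P$. For $\zeta\in\rr$, define
\[
W(t,x,k)=Px^2-2Gx\zeta+F\zeta^2,\qquad e(t,x,k)=\zeta H-x .
\]
Then $W(T,x,k)=(x-\zeta)^2$, $W_x=-2Pe$, and
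\begin{equation}\label{hjb}
W_t+\lbar r_kxW_x+\lbar QW=\rho_k(R)Pe^2 .
\end{equation}
With $P,G,F$ evaluated at $(0,k_0)$, set
\begin{equation}\label{front}
V_R(z)=\max_\zeta\,[W(0,x_0,k_0)-(z-\zeta)^2]=Px_0^2-z^2+\frac{(z-Gx_0)^2}{1-F}.
\end{equation}
The unique maximizer is $\zeta^*=(z-Gx_0)/(1-F)$.

\begin{thm}\label{limit}
Let $0<R<\infty$. For every $\zeta$, the infimum of $E[x^\e(T)-\zeta]^2$ over strategies of rate $R$ converges to $W(0,x_0,k_0)$ as $\e\to0$. For every $z$, each family of strategies of rate $R$ with $Ex^\e(T)\to z$ satisfies
\[
\liminf_{\e\to0}{\rm Var}\,x^\e(T)\ge V_R(z),
\]
and for some such family the variance converges to $V_R(z)$. The same assertions hold with $R=\infty$ for centralized controls, which may use the entire past of $(\al^\e,w)$.
\end{thm}

The proof rests on an estimate for one frame. Write $x_n=x^\e(t_n)$, $k=\lbar\al^\e(t_n)$, and $X_n=1+x_n^2$. Let $W_n,P_n,e_n$ be the values of $W,P,e$ at $(t_n,x_n,k)$, and put
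\[
J_n=E_n\int_{t_n}^{t_{n+1}}P(t,\lbar\al^\e)\,(u-e_n\gamma^*(\al^\e))'a(\al^\e)(u-e_n\gamma^*(\al^\e))\,dt .
\]

\begin{lem}\label{frame}
For every adapted square-integrable control, with $K$ independent of the control, $n$, and $\e$,
\[
\big|E_nW_{n+1}-W_n-J_n+\tau\delta_k(R)P_ne_n^2\big|\le K(\sqrt\tau+\e/\tau)(J_n+\tau X_n).
\]
\end{lem}

\para{Proof.} All time integrals are over the frame. Since $W$ is constant on clusters, $\wdt QW=0$. Dynkin's formula gives
\[
E_nW_{n+1}-W_n=E_n\int\big\{A(t,x^\e,\al^\e)+P\,[u'au-2eBu]\big\}dt,
\]
where $A=W_t+rxW_x+\wdh QW$ is quadratic in $x$ with coefficients Lipschitz in $t$. Put $U_n=E_n\int|u|^2dt$. Positivity of $P$ and $a$ implies $U_n\le K(J_n+\tau X_n)$. The cluster changes during the frame with probability at most $K\tau$. This and Gronwall's inequality give
\[
E_n|x^\e(t)-x_n|^2\le K(\tau^2X_n+U_n),\qquad E_n|e-e_n|^2\le K(\tau X_n+U_n).
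\]
By the Cauchy--Schwarz inequality, replacing $e$ by $e_n$ and $A(t,x^\e,\cdot)$ by $A(t_n,x_n,\cdot)$ makes an error of at most $K\sqrt\tau(U_n+\tau X_n)$. After completing the square, we are left with
\[
J_n+E_n\int\varphi(\al^\e(t))\,dt+O(\tau^2X_n),\quad
\varphi(j,s)=A(t_n,x_n,(j,s))-P(t_n,j)e_n^2\rho(j,s).
\]

Realize the $\wdh Q$-transitions at the points of an independent Poisson process of constant rate $\Lambda$. Call the frame \emph{quiet} if it contains no such point, which has probability $\exp(-\Lambda\tau)$. Given a quiet frame, $\xi^\e$ has generator $\wdt Q^k/\e$. Since $|\varphi|\le KX_n$, exponential ergodicity yields
\[
\Big|E_n\int\varphi(\al^\e)\,dt-\tau\sum_s\mu^k(s)\varphi(k,s)\Big|\le K(\e+\tau^2)X_n .
\]
By \eqref{hjb}, the sum equals $(\rho_k(R)-\lbar\rho_k)P_ne_n^2=-\delta_k(R)P_ne_n^2$. \qed

\para{Proof of Theorem \ref{limit}.} Below, $o(1)$ is deterministic and uniform in $n$. Choose $K_0$ such that $K^{-1}(1+x^2)\le W+K_0\le K(1+x^2)$.

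Step (i): Lower bound. Fix a strategy and a history up to $t_n$ with $e_n\ne0$, and condition on the frame being quiet. Divide time by $\e$, divide the increments of $Y$ by $\sqrt\e$, and multiply $c$ by $\sqrt\e$. This preserves \eqref{channel} and the energy. The signals and the gains $u_i/e_n$ then form a scheme of length $L=\tau/\e$ from a fixed state, possibly with unbounded gains. By \eqref{budget}, its energy is at most $\exp(\Lambda\tau)RL$. Lemma \ref{start} and the continuity of $\delta_k$ give
\[
J_n\ge\tau\delta_k(R)P_ne_n^2-o(1)\tau X_n ,
\]
uniformly over strategies. This is trivially true when $e_n=0$. By Lemma \ref{frame},
\[
E_nW_{n+1}-W_n\ge(1-o(1))J_n-\tau\delta_k(R)P_ne_n^2-o(1)\tau X_n\ge-o(1)\tau(W_n+K_0).
\]
Iterating over the $T/\tau$ frames gives $E[x^\e(T)-\zeta]^2\ge W_0-o(1)$.

Step (ii): Upper bound. Fix $\eta>0$. Since $R>0$ and $\delta_k$ is continuous, each cluster has a scheme with energy less than $R$ and loss less than $\delta_k(R)+\eta$ per unit time. In a frame that begins in cluster $k$, repeat that scheme on the fast scale and set
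\begin{equation}\label{control}
u_i(t)=\big[\zeta H(t_n,k)-x^\e(t_n)\big]\,\gamma_i\big((t-t_n)/\e\big).
\end{equation}
In a quiet frame, the law of the mode at the start of successive repetitions converges to $\mu^k$. The other frames have probability $O(\tau)$, and the signals and gains of the chosen schemes are bounded. Thus \eqref{budget} holds for small $\e$, and $J_n\le\tau(\delta_k(R)+\eta)P_ne_n^2+o(1)\tau X_n$. Lemma \ref{frame} gives
\[
E_n(W_{n+1}+K_0)\le[1+(K\eta+o(1))\tau](W_n+K_0).
\]
Iterate, and let $\e\to0$ and then $\eta\to0$. This proves the first assertion. In the centralized case, use $J_n\ge0$ in Step (i) and $u=e_n\gamma^*(\al^\e)$ in Step (ii).

Step (iii): The frontier. For every $\zeta$,
\[
{\rm Var}\,x^\e(T)=E[x^\e(T)-\zeta]^2-[Ex^\e(T)-\zeta]^2 .
\]
Step (i) and \eqref{front} now give the lower bound. Next take strategies that are asymptotically optimal for $\zeta^*$. Their means are bounded; let $\wdt z$ be a limit point. Along the corresponding sequence, the variance tends to the value of $W(0,x_0,k_0)-(\wdt z-\zeta)^2$ at $\zeta=\zeta^*$. By the lower bound, this limit is at least $V_R(\wdt z)$. So $\zeta^*$ is also the maximizer for $\wdt z$, which forces $\wdt z=z$. \qed

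\medskip
Of the pooled history, the control \eqref{control} uses only the flow and the cluster. The theorem also connects the two limit systems that appear in \cite{YYWZ2}. For $R=\infty$, the functions $P$ and $H$ solve the limit equations of that paper. If (A2) holds and only pure actuators apply controls, Theorem \ref{formula} gives $\delta_k(0)=\lbar\ell(\mu^k)$. Then $\rho_k(0)=\lbar B_k\lbar a_k^{-1}\lbar B_k'$, where the bars denote $\mu^k$-averages. This is the coefficient of the system obtained there for a fixed control.

\section{Near Optimality and Examples}\label{sec:near}

This section finds the rate needed to approach the centralized frontier and evaluates it for two classes of networks.

\subsection{Near Optimality}

Fix a cluster satisfying (A1). Suppose that the last announced state is $s$, and that each node $j$ acts as though only its own mode had changed since. Some node then uses a wrong gain exactly when the true state lies in
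\[
\mathcal B(s)=\{y\in S:\ \gamma_j^*(y)\ne\gamma_j^*(y_j,s_{-j})\hbox{ for some }j\}.
\]
Consider the linear program
\begin{equation}\label{cover}
\begin{aligned}
C(s)=\min\ &\sum_i\sum_{b\ne s_i}q_i(s,b)\,\omega_i(b)\\
\hbox{subject to }\ &\omega\ge0,\quad \sum_{i:\,y_i\ne s_i}\omega_i(y_i)\ge1\ \hbox{ for all }y\in\mathcal B(s).
\end{aligned}
\end{equation}
It is feasible because $s\notin\mathcal B(s)$. Put $\lbar C=\sum_s\mu(s)C(s)$.

If every $\gamma^*_j$ depends only on $s_j$, then $\lbar C=0$ and $\delta\equiv0$. Otherwise some allowed jump of a node $i\ne j$ changes $\gamma_j^*$, because the local transition graphs are strongly connected. The constraint for that jump forces $\lbar C>0$.

\begin{thm}\label{rate}
Assume {\rm(A1)}, and let $R(D)=\min\{R:\delta(R)\le D\}$. Then
\[
\lim_{D\to0}\frac{R(D)}{\log(1/D)}=\lbar C .
\]
The limit is the same if the energy of schemes is replaced by the information cost or by the transcript entropy of protocols. Under {\rm(A2)}, for small $D$,
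\[
-K\le R(D)-\lbar C\log(1/D)\le K\log\log(1/D).
\]
\end{thm}

\para{Proof.} We may assume $\lbar C>0$. By Lemma \ref{sim}, it is enough to bound the transcript entropy from above and the energy from below.

Step (i): A protocol and its loss. For each $s$ take a minimizer $\omega^s$ of \eqref{cover} with entries in $[0,1]$. For small $D$, put
\[
h_0=1/\log(1/D)\le1/2,\qquad h_i(s,b)=h_0D^{\omega_i^s(b)} .
\]
Start with a roll call, and let $\wdh s(t)$ be the result of the latest roll call. While $\wdh s=s$, node $i$ publishes the bit $1_{\{\xi_i=b\}}$ at every positive multiple of $h_i(s,b)$, for each $b\ne s_i$. A bit $1$ is an \emph{alarm of type} $(s,i,b)$. It triggers an immediate roll call and cancels the other bits due at that instant. Node $j$ uses the gain $\gamma_j^*(\xi_j(t),\wdh s_{-j}(t))$. On $[0,L)$ this is a finite protocol, and
\begin{equation}\label{recent}
\wdh s(t)=s,\ \ \xi_i(t)=b\ne s_i\quad\Longrightarrow\quad
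\xi_i\hbox{ jumps in }(t-h_i(s,b),t].
\end{equation}
Indeed, otherwise the latest roll call precedes this interval, and the bit due within the interval would have caused a later one.

By (A1), the jumps of the coordinates can be obtained by thinning independent Poisson processes of rate $K$. So for $y\in\mathcal B(s)$,
\[
\PP(\wdh s(t)=s,\ \xi(t)=y)\le\prod_{i:\,y_i\ne s_i}Kh_i(s,y_i)\le KD .
\]
Outside these events the gain is exact. The loss is therefore at most $KDL$.

Step (ii): Its entropy. The entropy is at most the expected code length under any assignment of probabilities to the successive bits. Code roll calls uniformly, and give an alarm of type $(s,i,b)$ the probability $h=h_i(s,b)$. A zero of that type costs at most $2h$, and there are at most $L/h$ of them. All zeros together thus cost at most $KL$. An alarm and its roll call cost at most $\log(1/h)+K$.

Charge each alarm to the last jump of $\xi$ before it. Different alarms are charged to different jumps. Call a jump at time $t$ \emph{isolated} if there is no other jump in $[t-2h_0,t)$. Just before an isolated jump from $s$ to $(b,s_{-i})$, \eqref{recent} gives $\wdh s=s$. An alarm charged to this jump therefore has type $(s,i,b)$. The expected number of such jumps is at most $L\mu(s)q_i(s,b)$. The expected number of jumps that are not isolated is at most $Kh_0L$, and each costs at most $K\log(1/D)$. The entropy is thus at most
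\[
K+KL+L\sum_{s,i,b}\mu(s)q_i(s,b)\log\frac1{h_i(s,b)}
\le K+L\Big[\lbar C\log\frac1D+K\log\log\frac1D\Big].
\]
Let $L\to\infty$ and replace $D$ by $D/K$. This proves the upper bounds.

Step (iii): Comparison with independent modes. Fix $\theta\in(0,1)$. Constants may now depend on $\theta$, but not on the scheme. Consider a scheme of length $1$ from a fixed state. Let $\PP^0$ be its law when the coordinates move independently, each allowed transition having rate $1$. The conditional law of $Y$ given the path of $\xi$ is unchanged. By (A1), $Z=d\PP/d\PP^0$ exists and $|\log Z|\le K(1+n_\xi)$, where $n_\xi$ is the number of jumps. Hence $Z$ and $1/Z$ have bounded moments of every order under both laws.

For $0<t\le1$, let $\pi^0_t=\otimes_i\pi^0_{t,i}$ be the public belief under $\PP^0$. It is strictly positive, and it is a product by Lemma \ref{filter}(b). Bayes' formula and the conditional H\"older inequality give
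\[
\pi_t(y)\le\Gamma_t\,\pi_t^0(y)^\theta,\qquad
\Gamma_t=\frac{E^0[Z^{1/(1-\theta)}\mid\Y_t]^{1-\theta}}{E^0[Z\mid\Y_t]}\ge1 .
\]
The $\PP$-expectation of $\Gamma_t$ is the $\PP^0$-expectation of its numerator, so $E\log\Gamma_t\le K$. By \eqref{EP}, $\I(\pi)\ge\sum_{s\ne y}\pi(s)q(s,y)\log(1/\pi(y))-K$. Since $\pi_t^0(b,s_{-i})\le\pi^0_{t,i}(b)$, we obtain
\begin{equation}\label{low1}
E\,\I(\pi_t)\ge\theta\,E\sum_i\sum_{b\ne\xi_i(t)}q_i(\xi(t),b)\log\frac1{\pi^0_{t,i}(b)}-K .
\end{equation}

Step (iv): The beliefs satisfy the covering constraints. Let $2\eta$ be the smallest distance between two distinct values of one of the functions $\gamma_j^*$. Put
\[
\mathcal E_t=\{|\gamma(t)-\gamma^*(\xi(t))|\ge\eta\},\qquad p_t=\PP^0(\mathcal E_t\mid\Y_t).
\]
Take $y\in\mathcal B(s)$, and choose $j$ such that $\wdt y=(y_j,s_{-j})$ satisfies $\gamma_j^*(\wdt y)\ne\gamma_j^*(y)$. Under $\PP^0$ and given $\Y_t$, the local paths are independent. So $\gamma_j(t)$ has the same conditional law given $\xi(t)=y$ as given $\xi(t)=\wdt y$. It cannot be at distance less than $\eta$ from both targets, so the two conditional probabilities of $\mathcal E_t$ add up to at least one. Consequently,
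\[
p_t\ge\min\{\pi^0_t(y),\pi^0_t(\wdt y)\}\ge\pi_t^0(s)\prod_{i:\,y_i\ne s_i}\pi^0_{t,i}(y_i).
\]
The nonnegative numbers $\log(1/\pi^0_{t,i}(b))$ thus satisfy the constraints of \eqref{cover} with $1$ replaced by $\log(\pi_t^0(s)/p_t)$. By homogeneity, for every $s$,
\[
\sum_i\sum_{b\ne s_i}q_i(s,b)\log\frac1{\pi^0_{t,i}(b)}\ge C(s)\log\frac{\pi^0_t(s)}{p_t}.
\]
Also $E^0[\log^2\pi_t^0(\xi(t))]\le|S|$, so $E|\log\pi_t^0(\xi(t))|\le K$ by the Cauchy--Schwarz inequality. Now \eqref{low1} yields
\begin{equation}\label{low2}
E\,\I(\pi_t)\ge\theta\,E\big[C(\xi(t))\log(1/p_t)\big]-K .
\end{equation}

Step (v): Conclusion. Write $\ell_t=E\ell(\xi(t),\gamma(t))$. Two applications of H\"older's inequality and one of Chebyshev's inequality give
\[
Ep_t\le K\PP^0(\mathcal E_t)^\theta\le K\PP(\mathcal E_t)^{\theta^2}\le K\ell_t^{\theta^2}.
\]
For $0<D<1$ we have $\log(1/p_t)\ge\theta^2\log(1/D)-p_tD^{-\theta^2}$. Insert this in \eqref{low2}, integrate, and use Lemma \ref{filter}(a). The result is
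\[
\frac12E\int_0^1|c|^2dt\ge\theta^3\log\frac1D\;E\int_0^1C(\xi(t))\,dt-K\Big(1+\frac1D\int_0^1\ell_t\,dt\Big).
\]
Take any scheme with $\xi(0)\sim\mu$ and repeat it indefinitely. Apply this inequality on each unit interval, conditionally on the past of $(\xi,Y)$, and average. After taking closures, we find that every $(R,D)\in\A$ with $0<D<1$ satisfies
\[
R\ge\theta^3\lbar C\log(1/D)-2K .
\]
Let $D\to0$ and then $\theta\to1$. Under (A2), the same argument works with $\PP^0=\PP$, $\Gamma_t=1$, and $\theta=1$. \qed

\medskip
We now return to the mean-variance problem. Let $\lbar C_k$ be the constant $\lbar C$ of cluster $k$. Call $k$ \emph{reachable} if the chain generated by $\lbar Q$ and started at $k_0$ can visit it; this includes $k_0$.

\begin{thm}\label{main}
Suppose that every reachable cluster satisfies {\rm(A1)}, and let $C_*$ be the maximum of $\lbar C_k$ over these clusters. If $C_*=0$, then $V_R=V_\infty$ for all $R>0$. If $C_*>0$, then for all $z$ with at most one exception,
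\[
\lim_{R\to\infty}\frac1R\log\,[V_R(z)-V_\infty(z)]=-\frac1{C_*}.
\]
Thus the least rate with $V_R(z)-V_\infty(z)\le\Delta$ is $(C_*+o(1))\log(1/\Delta)$ as $\Delta\to0$.
\end{thm}

\para{Proof.} Regard \eqref{front} as a function $V$ of the coefficients $\rho_k$ in \eqref{ode}. It depends only on the reachable clusters, which gives the first assertion, and it is smooth near $(\lbar\rho_k)$. We show that its partial derivatives there are negative.

By the envelope theorem, $\partial V/\partial\rho_j=W^j(0,x_0,k_0)$, where $W^j=\partial W/\partial\rho_j$ at $\zeta=\zeta^*$. Differentiate \eqref{hjb}, using $Pe^2=W_x^2/(2W_{xx})$ and $e=-W_x/W_{xx}$. This gives $W^j(T,\cdot,\cdot)=0$ and
\[
W^j_t+(\lbar r_kx+\lbar\rho_ke)W^j_x+\tfrac12\lbar\rho_ke^2W^j_{xx}+\lbar QW^j=1_{\{k=j\}}Pe^2 .
\]
Let $\lbar\al$ be the chain generated by $\lbar Q$ from $k_0$. With an independent scalar Brownian motion $\lbar w$, let
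\[
dx=(\lbar r_{\lbar\al}\,x+\lbar\rho_{\lbar\al}\,e)\,dt+\sqrt{\lbar\rho_{\lbar\al}}\;e\,d\lbar w,\qquad x(0)=x_0 .
\]
Dynkin's formula yields
\[
\frac{\partial V}{\partial\rho_j}=-E\int_0^T1_{\{\lbar\al(t)=j\}}Pe^2\,dt .
\]
Exclude the single $z$ for which $\zeta^*H(0,k_0)=x_0$. Then $\lbar\rho_{k_0}e^2>0$ at time $0$. The conditional variance $\varsigma(t)$ of $x(t)$ given the path of $\lbar\al$ satisfies
\[
\dot\varsigma=2(\lbar r_{\lbar\al}-\lbar\rho_{\lbar\al})\varsigma+\lbar\rho_{\lbar\al}\,E[e^2\mid\lbar\al],
\]
so it is positive for all $t>0$. Since $E[e^2\mid\lbar\al]\ge\varsigma$, the derivative is negative for every reachable $j$.

For large $R$, the difference $V_R(z)-V_\infty(z)$ therefore lies between two positive multiples of the sum of $\delta_k(R)$ over the reachable $k$. Clusters with $\lbar C_k=0$ contribute nothing. For the others, Theorem \ref{rate} gives $R^{-1}\log\delta_k(R)\to-1/\lbar C_k$. \qed

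\subsection{Examples}

\begin{exm}\label{water}{\rm
Let vehicle $i$ have a scalar control and a mode in $\{-1,1\}$ that flips independently at rate $q_i$. Let $a$ be constant and $B(s)=B^0+\sum_is_iB^i$. Write $m_i$ for the mean of $\pi_i$. Every local rule is affine in $s_i-m_i$, and these variables are orthogonal under $\pi$. Hence
\[
\lbar\ell(\pi)=\sum_i\chi_i(1-m_i^2),\qquad
\chi_i=B^ia^{-1}(B^i)'-(B^i_i)^2/a_{ii}\ge0 .
\]
Moreover $\I(\pi)=\sum_i2q_im_i\,{\rm artanh}\,m_i$, and $m\,{\rm artanh}\,m$ is a convex function of $m^2$. By Jensen's inequality, any $\nu$ in \eqref{LP} can be replaced by a product of symmetric two-point laws with the same second moments. Such a product satisfies \eqref{sust}, as one checks one coordinate at a time. Theorem \ref{formula} gives
\[
\delta(R)=\min\Big\{\sum_i\chi_i(1-m_i^2):\ 0\le m_i<1,\ \sum_i2q_im_i\,{\rm artanh}\,m_i\le R\Big\}.
\]
For identical vehicles, reducing the loss to $50\%$, $10\%$, and $1\%$ of $\delta(0)$ takes about $1.25$, $3.45$, and $5.96$ nats per mode change.
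}\end{exm}

\begin{exm}{\rm
Let $n$ links flip independently between $0$ and $1$ at rate $1$, each watched by its own sensor. Let there be one pure actuator, with $a=1$ and $B=f(s)$ for a Boolean function $f$. Then $\mathcal B(s)=\{y:f(y)\ne f(s)\}$. So $C(s)$ is the fractional certificate complexity of $f$ at $s$, which by duality is its fractional block sensitivity \cite{Tal}. If one sensor sees all the links, \eqref{cover} gives instead the number of single flips that change $f$.

For the majority of three links, $C(s)=3/2$ at the two unanimous states, with all weights equal to $1/2$. At the other states $C(s)=2$. Thus $\lbar C=15/8$, while a single sensor needs $3/2$ and reporting every flip at full precision needs $3$.

The gap can be exponential. Take $2^p$ disjoint routes of $p$ links each, so that $n=p2^p$, and let $f=1$ when all links of some route are up. This is the tribes function of \cite{BL}. For a single sensor,
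\[
\lbar C=n2^{1-p}(1-2^{-p})^{2^p-1}\le2\log_2n .
\]
With probability $(1-2^{-p})^{2^p}\ge1/4$ no route is up. In that case, repairing the different routes gives $2^p$ constraints in \eqref{cover} on disjoint sets of links. With one sensor per link, therefore, $\lbar C\ge n/(4\log_2n)$.
}\end{exm}

\section{Further Remarks}\label{sec:fur}

The aggregation of \cite{YYWZ1,YYWZ2} remains valid for distributed controls over the Gaussian channels considered here, and limited communication changes one coefficient per cluster. Under (A1), the cost of near optimality is determined by the combinations of local changes that would mislead a controller. It can far exceed the cost suggested by how often the optimal gain actually changes.

Several questions are left open. Condition (A1) excludes a link whose change is seen by two nodes at once. Theorem \ref{limit} still applies to such generators, but we do not know the analogue of \eqref{cover}. The error terms in Theorem \ref{rate} depend on the network, and the limits are taken first in $\e$ and then in the accuracy; estimates uniform in $N$ would be useful for long platoons. Finally, the lower bounds use separate channels with a common output. Interfering channels, and channels heard only by neighbors, do not preserve the product form of the public belief and need a different argument.

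\end{document}
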